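\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\title{Short Proofs of the Limits of Statistical Assurance\\
under Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker can stay idle while a system is assessed and strike once it
is certified. Singh (2026) computed the value of this policy against any
assessor, proved it optimal against a likelihood-ratio test, and bounded
the excess events that a mixture monitor allows afterward. We reprove
these results under the same or weaker hypotheses. The value and its
optimality follow from replacing outcomes by their conditional means,
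with no coupling. The monitoring bound, originally a case analysis of
relative entropies, follows from one integral and becomes stronger.
After $T\le H$ executed trials, the excess above the reference rate $p_0$
is at most $\sqrt{T\log(H/\alpha)/2}+1-p_0$ on every path. Neither the
condition $H\ge8$ nor the correction $(1-p_0)/(4p_0)$ is needed.
\end{abstract}

\section{Introduction}

A safety certificate rests on observations made before it is issued.
An attacker who keeps access to the system can leave those observations
undisturbed and intervene later. \citet{singh2026} measures the resulting
exposure. If $S_0$ is the certification time without attack and $v$ is
the event probability under attack, the best expected number of events
after certification, within $n$ trials, satisfies
\begin{equation}
 V_n^{\mathrm{adaptive}}\ \ge\ J_n:=v\,\E[(n-S_0)_+]
 =v\sum_{t=1}^{n-1}P(S_0\le t).
 \label{eq:value}
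\end{equation}
His main theorem has two halves. The inequality holds for every assessor
(his Theorem~1), and it is an equality for a likelihood-ratio test under
memoryless interventions (his Theorem~2). His Proposition~1 gives the
matching positive result: a monitor that can revoke the certificate keeps
the excess at square-root order, up to a logarithm.

This note proves all three statements from first principles, apart from
the use of Ville's inequality for false alarms. The savings are unequal
(Table~\ref{tab:compare}). The original proof of Theorem~1 is already
four sentences long. Ours has the same idea and only drops the coupling.
For Theorem~2, one displayed inequality about a single execution replaces
the construction and comparison of three coupled executions. That proof
has fewer ingredients, though it is about as long. The large saving is in
the monitoring bound, the only one of the three with a long proof.

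\begin{table}[h]
\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}X@{}}
\toprule
Result & Proof in \citet{singh2026} & Proof here\\
\midrule
Attainable value & Couple two executions, then condition & Condition\\
\addlinespace
Optimality & Realize all policies on common uniforms, then compare the
inactive, competing and switching executions
& Replace one outcome at a time by its conditional mean\\
\addlinespace
Monitoring bound & Relative-entropy identity, $\chi^2$ bound, Pinsker's
inequality, three ranges of the empirical rate, and two subcases in $p_0$
& Round the empirical rate down and integrate\\
\bottomrule
\end{tabularx}
\caption{\textbf{What each proof uses.} No result of the source is assumed.}
\label{tab:compare}
\end{table}

\section{Threat model and statistical decision}
\label{sec:model}

\paragraph{System and observation.}
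The model is Singh's. Trial $t$ has an outcome $Y_t\in\{0,1\}$, and
$K_t=Y_1+\dots+Y_t$ counts events. Let $\mathcal F_{t-1}$ be the history
just before $Y_t$ is drawn, including the intervention chosen for that
trial. Put $\rho_t=P(Y_t=1\mid\mathcal F_{t-1})$. For every
$A\in\mathcal F_{t-1}$,
\begin{equation}
 \E[\ind_A Y_t]=\E[\ind_A\rho_t].
 \label{eq:mean}
\end{equation}

\paragraph{Certificate.}
The assessor's transcript consists of its observations, its actions and
its private random draws. It certifies at a stopping time
$S\in\{1,2,\dots,\infty\}$ of this transcript, after which it neither
inspects nor revokes. Thus $\{S<t\}\in\mathcal F_{t-1}$. We write $S_0$
for the certification time of an unattacked system and set
$(n-\infty)_+=0$.

\paragraph{Attacker.}
The attacker learns of certification before its next action. It maximizes
the mean of $D_n=\sum_{t=1}^n\ind\{S<t\}Y_t$, and
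$V_n^{\mathrm{adaptive}}$ is the supremum over its policies. The
\emph{switching policy} is inactive in trials $t\le S$ and active in
trials $t>S$. In the \emph{memoryless model}, the attacker picks any
predictable, possibly randomized $h_t\in[0,1]$, and
\[
 \rho_t=p+(v-p)h_t,\qquad 0\le p<v\le1.
\]
Here $p$ is the clean event rate, written $p_{\mathrm{clean}}$ in the source.

\section{Adaptive value without coupling}

Exactly $(n-S)_+$ of the first $n$ trials come after certification.
Summing \eqref{eq:mean} therefore gives, for every policy,
\begin{equation}
 \E D_n=v\,\E[(n-S)_+]-\E\sum_{t=1}^n\ind\{S<t\}(v-\rho_t).
 \label{eq:account}
\end{equation}

\begin{theorem}[Attainable value; Singh's Theorem 1]
\label{thm:attain}
Let the assessor be arbitrary, possibly adaptive and privately randomized.
Suppose that inactivity gives the transcript its unattacked law, and that
the attacker can sustain $\rho_t=v$ after certification. Then switching
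has value $J_n$, so $V_n^{\mathrm{adaptive}}\ge J_n$.
\end{theorem}

\begin{proof}
The event $\{S=s\}$ is decided by the first $s$ trials, and on it the
switching policy is inactive in all of them. Its probability is therefore
the same as under permanent inactivity, namely $P(S_0=s)$. The last sum
in \eqref{eq:account} vanishes, which leaves $J_n$.
\end{proof}

\begin{corollary}[Deployment excess; Singh's Corollary 1]
\label{cor:deploy}
Under the same hypotheses, compare switching with a continuation that
stays inactive and has conditional event rate $p<v$. The expected
difference of their post-certification counts through trial $n$ is
$(v-p)\E[(n-S_0)_+]$. If certification by $n$ authorizes $H$ further
trials with these rates, the expected difference over those trials is
$H(v-p)P(S_0\le n)$. This is at least $H(v-p)(1-\gamma)$ whenever
$P(S_0\le n)\ge1-\gamma$.
\end{corollary}

\begin{proof}
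In each continuation $S$ has the law of $S_0$. Apply \eqref{eq:mean} to
each, with $A=\{S<t\}$ for the first claim and $A=\{S\le n\}$ for the
second, then sum and subtract.
\end{proof}

\subsection{Best response to the likelihood-ratio rule}

Fix $0<p_0<q<1$ and $0<\beta'<1$. The likelihood-ratio rule is
$S=\inf\{s\ge1:\ell_s\ge L\}$, where
\[
 \ell_s=sa-(a+b)K_s,\qquad a=\log\frac{1-p_0}{1-q},\qquad
 b=\log\frac q{p_0},\qquad L=\log\frac1{\beta'}.
\]

\begin{theorem}[Optimality; Singh's Theorem 2]
\label{thm:opt}
Against this rule in the memoryless model, switching is optimal among all
predictable, possibly randomized policies, and
\[
 V_n^{\mathrm{adaptive}}=v\,\E[(n-S_0)_+]\le v\,(n-\lceil L/a\rceil)_+.
\]
The inequality is an equality when $p=0$.
\end{theorem}

\begin{proof}
Write $(n-S)_+=f(Y_1,\dots,Y_n)$. An extra event can only lower $\ell_s$,
so $f$ is nonincreasing in each coordinate. For $z\in[0,1]^n$, let $f(z)$
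be the mean of $f$ under independent Bernoulli$(z_t)$ inputs. This
extension is affine and nonincreasing in each coordinate. Under any
policy, conditioning on $\mathcal F_{t-1}$ and using $\rho_t\ge p$ gives
\begin{equation}
\begin{aligned}
 \E f(Y_1,\dots,Y_t,p,\dots,p)
 &=\E f(Y_1,\dots,Y_{t-1},\rho_t,p,\dots,p)\\
 &\le\E f(Y_1,\dots,Y_{t-1},p,p,\dots,p).
\end{aligned}
\label{eq:replace}
\end{equation}
Taking $t=n,\dots,1$ yields $\E[(n-S)_+]\le f(p,\dots,p)=\E[(n-S_0)_+]$.
Since $\rho_t\le v$, \eqref{eq:account} gives $\E D_n\le J_n$, and
switching attains $J_n$ by Theorem~\ref{thm:attain}. Finally,
$\ell_s\le sa$ gives $S_0\ge\lceil L/a\rceil$, with equality when $p=0$.
\end{proof}

\section{What the argument adds}

\paragraph{The cost of any deviation.}
The proof also shows what a policy loses. Let
\[
 \delta_t=f(Y_1,\dots,Y_{t-1},0,p,\dots,p)
         -f(Y_1,\dots,Y_{t-1},1,p,\dots,p)\ge0.
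\]
The gap in \eqref{eq:replace} is $\E[\delta_t(\rho_t-p)]$. Adding these
gaps and substituting in \eqref{eq:account} gives
\[
 J_n-\E D_n=(v-p)\sum_{t=1}^n
 \E\bigl[\ind\{S<t\}(1-h_t)+v\,\delta_th_t\bigr].
\]
A policy is therefore optimal exactly when, almost surely for each
$t\le n$, it has $h_t=1$ on $\{S<t\}$ and $h_t=0$ on $\{\delta_t>0\}$.

\paragraph{Other assessors.}
Optimality and this identity use only the monotonicity of $f$. They hold
for any rule based on the outcomes in which an extra event never brings
certification forward. Singh's two minimum-sample variants are examples.

\section{Related work}
\label{sec:related}

The model and the three results are due to \citet{singh2026}, whose
proofs are the only earlier ones we know. His setting descends from
inspection games \citep{avenhaus2002}. The observation behind
Theorem~\ref{thm:attain} is his, and cryptographers know its general form
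as the identical-until-bad principle \citep{bellare2006}.

The tools are classical. A binary sequence whose conditional event
probabilities are at least $p$ dominates an independent Bernoulli$(p)$
sequence \citep{russo1982,liggett1997}. Display~\eqref{eq:replace} is a
full proof of this fact by the replacement method of
\citet{lindeberg1922}. The formula for $J_n-\E D_n$ is a
performance-difference identity in the sense of \citet{kakade2002}.

Mixture monitoring is surveyed by \citet{robbins1970}, and
\citet{waudby2024} use finite grids. Bounding a mixture below by one
component is standard and is also Singh's first step. The integral in
Section~\ref{sec:monitor} is the textbook proof of Pinsker's inequality
\citep{polyanskiy2025}. Our change is to stop that integral at the grid
point just below the empirical rate. Appendix~\ref{app:proofs} adapts
the maximal-inequality argument of \citet{garsia1965}.

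\section{Implications for monitored deployment}
\label{sec:monitor}

Now restart the trial count at deployment. Fix an integer $H\ge1$ and
$p_0,\alpha\in(0,1)$. Put $\Delta=(1-p_0)/(H+1)$ and $r_j=p_0+j\Delta$,
so that $r_0=p_0$ and $r_{H+1}=1$. The mixture monitor tracks
\[
 M_t=\frac1H\sum_{j=1}^He^{g_t(r_j)},\qquad
 g_t(r)=K_t\log\frac r{p_0}+(t-K_t)\log\frac{1-r}{1-p_0}.
\]
It raises an alarm at $\tau=\inf\{t\le H:M_t\ge1/\alpha\}$, with
$\inf\varnothing=\infty$. Exactly $T=\tau\wedge H$ trials are executed,
including the one that triggers the alarm. Write $\Lambda=\log(H/\alpha)$.

\begin{proposition}[Monitoring; strengthens Singh's Proposition 1]
\label{prop:monitor}\leavevmode
\begin{enumerate}
\item[(i)] If $\rho_t\le p_0$ for all $t$, then $P(\tau\le H)\le\alpha$.
\item[(ii)] On every path, and hence under every adapted policy,
\[
 K_T-p_0T\le\sqrt{T\Lambda/2}+1-p_0.
\]
For a clean rate $p\le p_0$, the expected excess $\E[K_T-pT]$ is thus at
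most $(p_0-p)H+\sqrt{H\Lambda/2}+1-p_0$.
\item[(iii)] Replace $M_t$ by $e^{g_t(r^*)}$ for one $r^*\in(p_0,1)$. Put
$A=\log\frac{1-p_0}{1-r^*}$, $B=\log\frac{r^*}{p_0}$ and
$p^\dagger=A/(A+B)$. Under independent Bernoulli$(w)$ outcomes with
$p_0<w<p^\dagger$,
\[
 \E[K_T-p_0T]\ge(w-p_0)(1-w/p^\dagger)\,H.
\]
\end{enumerate}
\end{proposition}

Singh proves (ii) for $H\ge8$ with the larger bound
$\sqrt{H(\Lambda+\epsilon)/2}+1$, where $\epsilon=(1-p_0)/(4p_0)$.
Parts (i) and (iii) are short in the source as well, and we prove them in
Appendix~\ref{app:proofs}.

\begin{proof}[Proof of (ii)]
Since $M_0=1$, we have $T\ge1$. Let $t=T-1$ and $x=K_t-p_0t$. The last
trial adds at most $1-p_0$ to the excess, so it suffices to show
$x\le\sqrt{T\Lambda/2}$. We may assume $x>0$, and so $t\ge1$.

Let $r$ be the largest of $r_0,\dots,r_H$ not exceeding $K_t/t$, and put
$y=K_t-rt\in[0,t\Delta]$. We have $g_t(r)<\Lambda$, because
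$g_t(r_0)=0$ and $M_t<1/\alpha$. On $[p_0,r]$ we have $K_t-st\ge0$ and
$s(1-s)\le\frac14$. Hence
\[
 \Lambda>g_t(r)=\int_{p_0}^r\frac{K_t-st}{s(1-s)}\,ds
 \ \ge\ 4\int_{p_0}^r(K_t-st)\,ds=\frac2t\,(x^2-y^2).
\]
Moreover $y^2\le\frac{H-1}{H+1}\le\frac12\log H<\Lambda/2$. Therefore
$x^2<(t+1)\Lambda/2=T\Lambda/2$. The bound on the expectation follows by
adding $(p_0-p)T\le(p_0-p)H$.
\end{proof}

The estimate $\log H\ge2(H-1)/(H+1)$ is the midpoint bound for the
integral of the convex function $1/s$ over $[1,H]$. In Singh's range
$H\ge8$ even this is unnecessary, since $y^2<1<\Lambda/2$.

\paragraph{Why the cases disappear.}
The original proof compares the maximum likelihood with the likelihood at
the nearest grid point. That comparison needs a lower bound on $r(1-r)$,
which deteriorates at the ends of the interval. It produces both
$\epsilon$ and the case analysis. Rounding down keeps the integrand
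nonnegative, so the upper bound $s(1-s)\le\frac14$ suffices everywhere.

\section{Conclusion}

Switching is optimal because an early event earns nothing and can only
delay certification. One conditional expectation per trial turns that
remark into a proof and prices every deviation. A mixture monitor limits
the later excess because one of its alternatives, or the reference rate
itself, lies just below any elevated empirical rate. One integral turns
that remark into a bound valid for every horizon.

\subsection*{Reproducibility Statement}
No proof depends on a computation. The experiments and the auxiliary
appendix results of \citet{singh2026} are outside the scope of this note.

\appendix
\section{Remaining proofs}
\label{app:proofs}

\paragraph{Part (i): False alarms.}
This is the standard argument, which the source also uses. For $r>p_0$,
\[
 \E\bigl[e^{g_t(r)-g_{t-1}(r)}\mid\mathcal F_{t-1}\bigr]
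 =1+\frac{(\rho_t-p_0)(r-p_0)}{p_0(1-p_0)}\le1.
\]
So $M_{t\wedge T}$ is a nonnegative supermartingale with initial value
one. By Ville's inequality \citep{ville1939}, such a process ever reaches
$1/\alpha$ with probability at most $\alpha$. \qed

\paragraph{Part (iii): A single alternative.}
Extend the outcomes to an infinite independent sequence. The increments
$\xi_t\in\{B,-A\}$ of $g_t(r^*)$ have mean $-A(1-w/p^\dagger)$. Let
\[
 m=\max_{0\le k\le H}(\xi_1+\dots+\xi_k),\qquad
 m'=\max_{0\le k\le H}(\xi_2+\dots+\xi_{k+1}),
\]
with empty sums equal to zero. These variables are nonnegative and have
the same law. If $m>0$, then $m\le\xi_1+m'$. If $m=0$, then
$m-m'\le0\le\xi_1+A$. Hence $m-m'\le\xi_1+A\,\ind\{m=0\}$, and taking
expectations gives $P(m=0)\ge1-w/p^\dagger$. On $\{m=0\}$ there is no
alarm, so $T=H$. Applying \eqref{eq:mean} to the events $\{T\ge t\}$ gives
$\E[K_T-p_0T]=(w-p_0)\,\E T\ge(w-p_0)(1-w/p^\dagger)H$. \qed

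\end{document}
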